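# A short proof of the asymptotic normality of the ANOVA-type statistic in increasing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the increasing-dimension theorem of Romero-Madroñal, Sillero-Denamiel and Jiménez-Gamero (2026): the standardized ANOVA-type statistic for comparing smooth functions of $U$-statistics is asymptotically normal when $d\to\infty$ and $d/n\to0$. The proof rests on the fact that a smooth, compactly supported function of the standardized squared norm is Lipschitz, with a constant free of the dimension. Lindeberg's replacement argument then requires only second moments of the partial sums. The original proof uses two bounds that do not follow from its printed hypotheses. We state weaker versions of both, derive them from conditions on the model, and show by counterexamples that neither can be omitted.

## 1. Introduction

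Consider $k$ independent samples of total size $n$ and the hypothesis $H_0:\theta_1=\cdots=\theta_k$, where each $\theta_i\in\mathbb R^d$ is a smooth function of expectations of symmetric kernels. The ANOVA-type statistic (ATS), which goes back to Brunner et al. (1997) in the case of means, measures the dispersion of the $k$ estimators without inverting a covariance matrix. Theorem 2 of Romero-Madroñal et al. (2026), hereafter RSJ, states that it has a normal limit when $d\to\infty$ and $d/n\to0$.

After linearization, the problem concerns the squared norm of a sum of independent vectors $\xi_1,\ldots,\xi_n$. Several methods are available for it. RSJ follow the martingale approach of Peng and Schick (2018). They remove the diagonal of the quadratic form, prove that the conditional variances concentrate, and check a Lindeberg condition by expanding fourth moments.

The most elementary earlier route that we know is the replacement method of Lindeberg (1922), applied to quadratic forms by Xu et al. (2014), Pouzo (2015) and Wang and Xu (2022). It avoids conditional variances. However, its Taylor remainder involves a moment of order greater than two of the inner product between a summand and a partial sum. This calls for a Rosenthal-type bound or a fourth-moment expansion.

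Fang and Koike (2024, Theorem 3.2) combine the multivariate Stein method with a smoothing adapted to centered balls. Their error bound involves only $\sum_\ell\mathbb E\|\xi_\ell\|^3$, $\sum_\ell\mathbb E\|\xi_\ell\|^4$ and covariance matrices, and our estimate (8) is of the same type. Chakraborty and Das (2026) obtain similar bounds for $U$-statistics. Naumov et al. (2026) obtain the sharp rate for sums through characteristic function estimates. None of these results is used below.

We keep Lindeberg's replacement scheme and change the estimate of its remainder. For a compactly supported test function, one of the three inner products in the cubic term can be replaced by the norm of the summand (Lemma 1). The two remaining factors are controlled by the largest eigenvalue of the covariance matrix. The limit theorem therefore needs no martingale theory, no Stein equation, no moment of a partial sum beyond the second, and no separate treatment of the diagonal. The same lemma removes the linearization error.

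The statement itself needs some care. The proof in RSJ uses a lower bound of order $d$ for the variance and an upper bound of order $d/n$ for the squared linearization error. Neither follows from the printed hypotheses, and without them the conclusion can fail. Theorem 1 assumes weaker versions of these two bounds, so it covers every case in which the original argument applies.

Section 2 fixes the notation. Section 3 contains the results and the counterexamples, and Section 4 the conclusions. The proofs are given in Section 5.

## 2. Statistical framework

### 2.1. Statistical formulation

Let $k\ge2$ be fixed. For $i\in\{1,\ldots,k\}$, let $X_{i1},\ldots,X_{in_i}$ be independent and identically distributed, the $k$ samples being independent. Put $n=n_1+\cdots+n_k$ and assume throughout that

$$n_i/n\to\kappa_i\in(0,1),\qquad i\in\{1,\ldots,k\}.\tag{1}$$

Let $h=[h^{(1)},\ldots,h^{(q)}]^\top$ be a vector of symmetric kernels of degrees $m_1,\ldots,m_q$, square integrable in each population. Denote by $\eta_i$ its expectation in population $i$ and by $\widehat\eta_i$ the corresponding vector of $U$-statistics. Given a measurable $f:\mathbb R^q\to\mathbb R^d$, differentiable at $\eta_i$ with Jacobian $D_i$, let $\theta_i=f(\eta_i)$ and $\widehat\theta_i=f(\widehat\eta_i)$. Stacking these vectors gives $\theta,\widehat\theta\in\mathbb R^{kd}$. The distributions, the kernels, $f$, $q$ and $d$ may all depend on $n$.

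### 2.2. Linearization

Write $M_h=\operatorname{diag}(m_1,\ldots,m_q)$ and $m=\max_b m_b$, and define

$$h_{i,1}(x)=\mathbb E\,h(x,X_{i2},\ldots,X_{im}),\qquad \psi_i(x)=D_iM_h\{h_{i,1}(x)-\eta_i\},\qquad \Sigma_i=\mathbb V\{\psi_i(X_{i1})\}.$$

Let $L_n\in\mathbb R^{kd}$ be the vector whose $i$th block is $(\sqrt n/n_i)\sum_{j}\psi_i(X_{ij})$, and define $R_n$ by

$$\sqrt n(\widehat\theta-\theta)=L_n+R_n.\tag{2}$$

The covariance matrix of $L_n$ is $\Sigma_n=\operatorname{diag}\{(n/n_1)\Sigma_1,\ldots,(n/n_k)\Sigma_k\}$. We also set $\Sigma=\operatorname{diag}(\Sigma_1/\kappa_1,\ldots,\Sigma_k/\kappa_k)$.

### 2.3. Hypothesis and test statistic

Let $P_k=I_k-k^{-1}\mathbf 1_k\mathbf 1_k^\top$. The matrix $C=P_k\otimes I_d$ is an orthogonal projection, and $H_0$ says that $C\theta=0$. The ATS and its standardizing constants are

$$Q_n=n\|C\widehat\theta\|^2,\qquad \mu_n=\operatorname{tr}(\Sigma_nC),\qquad \sigma_n^2=2\operatorname{tr}\{(\Sigma_nC)^2\},$$

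where $\|\cdot\|$ is the Euclidean norm. We write $r_n=\operatorname{rank}(C\Sigma C)$ and denote the $a$th canonical vector by $e_a$.

## 3. The increasing-dimension regime

**Theorem 1.** *Suppose that $H_0$ holds and that, for positive constants $M_0,M_1,M_2$,*

$$\max_{1\le a\le d}\mathbb E\,|e_a^\top D_iM_hh_{i,1}(X_{i1})|^4\le M_0,\qquad i\in\{1,\ldots,k\},\tag{3}$$

$$\text{every nonzero eigenvalue of } C\Sigma C \text{ lies in } [M_1,M_2].\tag{4}$$

*Let $d\to\infty$ and $d/n\to0$, with*

$$\text{(A)}\quad \frac{1+d^2/n}{r_n}\to0,\qquad\qquad \text{(B)}\quad \|CR_n\|\xrightarrow{\ \Pr\ }0.$$

*Then $(Q_n-\mu_n)/\sigma_n\xrightarrow{\ \mathcal L\ }Z$, where $Z\sim\mathcal N(0,1)$.*

**Remark 1.** Conditions (3) and (4) are those of RSJ. Conditions (A) and (B) are weaker than two bounds used in their proof.

Their Lemma 6 asserts that $\sigma_n^2\ge cd$ for some $c>0$, by applying the lower bound in (4) to all the eigenvalues. Under (4), that assertion is equivalent to $r_n\ge c'd$ for some $c'>0$; see (6). It therefore gives (A) in the whole range $d\to\infty$, $d/n\to0$.

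Step 1 of their proof asserts that $\|R_n\|^2=O_{\Pr}(d/n)$, on the basis of coordinatewise orders. This gives (B).

**Remark 2.** Condition (A) holds in the whole range if a single $\Sigma_i$ is nonsingular. Indeed, $C\Sigma C\ge\kappa_i^{-1}(P_ke_ie_i^\top P_k)\otimes\Sigma_i$, so $r_n\ge\operatorname{rank}(\Sigma_i)$. It also holds if $\operatorname{tr}(\Sigma)\ge cd$, because $M_2r_n\ge\operatorname{tr}(C\Sigma C)=(1-1/k)\operatorname{tr}(\Sigma)$.

The next result derives (B), with the rate asserted in RSJ, from conditions on $f$ and the kernels.

**Proposition 1.** *Let $d/n\to0$. Suppose that there are constants $K,\delta>0$ such that, for all $n$, $i$, $a$ and $b$:*

*(i) $f^{(a)}$ depends on at most $K$ coordinates. As a function of these, it has continuous first and second partial derivatives bounded by $K$ within distance $\delta$ of the corresponding subvector of $\eta_i$.*

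*(ii) $m_b\le K$ and $\mathbb V\{h^{(b)}(X_{i1},\ldots,X_{im_b})\}\le K$.*

*(iii) $\mathbb E\,|h_{i,1}^{(b)}(X_{i1})-\eta_i^{(b)}|^4\le K$.*

*Then $\|R_n\|^2=O_{\Pr}(d/n)$, so (B) holds. If $f$ is affine or $d^2/n\to0$, then (i) and (ii) suffice for (B).*

Conditions (i) and (ii) are the assumptions of RSJ on $f$ and $h$, with the constants made uniform. Condition (iii) follows from the bound on fourth moments of the kernels that RSJ impose in their Proposition 5 to construct the test.

The following examples show that neither (A) nor (B) can be deleted. In both, $k=2$, $n_1=n_2=N$, the two populations coincide and $h$ is the identity, so $Q_n=N\|\widehat\theta_1-\widehat\theta_2\|^2$. Both satisfy every printed hypothesis of Theorem 2 in RSJ, including nondegeneracy of the kernels and smoothness of $f$.

**Example 1.** Let the observations be $\mathcal N(0,1)$ and let $f(x)=d^{-1/2}x\mathbf 1_d$. Then $R_n=0$, and $C\Sigma C$ has rank one, with nonzero eigenvalue $2$. For all $n$ and $d$, the law of $(Q_n-\mu_n)/\sigma_n$ is that of $(\chi_1^2-1)/\sqrt2$.

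**Example 2.** Let $d=\lfloor N^{3/4}\rfloor$, and let each observation be $(Y,T)\in\mathbb R^d\times\mathbb R^d$, with independent coordinates. The coordinates of $Y$ are standard normal. Those of $T$ equal $\pm\sqrt{Nd}$ with probability $1/(2Nd)$ each, and $0$ otherwise. Take $f^{(a)}(y,t)=y_a+t_a^2$. Then $\Sigma_i=I_d$, $\mu_n=2d$ and $\sigma_n^2=8d$, and (3), (4), (A), (i) and (ii) hold.

With probability tending to $2e^{-2}$, exactly one of the $2Nd$ observed $T$-coordinates is nonzero. Given any such configuration, $Q_n$ is distributed as $\|W+dN^{-1/2}e_1\|^2$, where $W\sim\mathcal N_d(0,2I_d)$. Hence $(Q_n-\mu_n)/\sigma_n$ has conditional mean $d^{3/2}/(\sqrt8N)\to\infty$ and conditional variance $1+d/N$. The sequence is therefore not tight. In particular, (iii) cannot simply be dropped from Proposition 1.

## 4. Conclusions and future work

The normal limit of the ATS follows from one pointwise Taylor estimate, Lindeberg's telescoping sum and Lyapunov's theorem for independent real variables. The argument covers the full regime $d/n\to0$ and allows covariance matrices of rank $o(d)$, subject to (A). It does not give the sharp rate of convergence. A natural next question is how much of the rate that Naumov et al. (2026) obtain for sums survives the nonlinear term $R_n$.

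## 5. Proofs

In this section, $M$ is a constant whose value may change at each occurrence. It may depend on $k$, the $\kappa_i$, the constants in the hypotheses and the test function $g$, but not on $n$ or $d$. Inequalities involving $n$ are asserted for large $n$.

We begin with a deterministic lemma.

**Lemma 1.** *Let $g\in C^3(\mathbb R)$ have compact support, and let $\sigma\ge1$ and $0\le\mu\le K\sigma^2$. For $x\in\mathbb R^p$, put $w(x)=(\|x\|^2-\mu)/\sigma$ and $\phi(x)=g(w(x))$. There is a constant $M$, depending only on $g$ and $K$, with the following properties.*

*(a) The function $\phi$ is $M$-Lipschitz.*

*(b) There are polynomials $\pi_x$ of degree at most two, with coefficients bounded and continuous in $x$, such that for all $x,y\in\mathbb R^p$,*

$$|\phi(x+y)-\pi_x(y)|\le\frac M{\sigma^2}\left\{(x^\top y)^2\|y\|+|x^\top y|\,\|y\|^2+\|y\|^4\right\}.\tag{5}$$

**Proof.** Let $u$ be either $g$ or $g''$. The function $t\mapsto u\{(t^2-\mu)/\sigma\}$ has derivative $(2t/\sigma)\,u'\{(t^2-\mu)/\sigma\}$. This vanishes unless $t^2\le\mu+M\sigma\le M\sigma^2$, so it is bounded by $M$. Since the norm is $1$-Lipschitz, both $g\circ w$ and $g''\circ w$ are $M$-Lipschitz. This proves (a).

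For (b), put $\alpha=2x^\top y/\sigma$ and $\beta=\|y\|^2/\sigma$, so that $w(x+y)=w(x)+\alpha+\beta$. Define

$$\pi_x(y)=g(w(x))+g'(w(x))(\alpha+\beta)+\tfrac12g''(w(x))\,\alpha^2.$$

Expand $g$ at $w(x)$ with the second-order Lagrange remainder. By the intermediate value theorem, the intermediate point equals $w(z)$ for some $z$ on the segment from $x$ to $x+y$. Thus

$$2\{\phi(x+y)-\pi_x(y)\}=\{g''(w(z))-g''(w(x))\}\,\alpha^2+g''(w(z))\,(2\alpha\beta+\beta^2).$$

Since $|g''(w(z))-g''(w(x))|\le M\|y\|$ and $g''$ is bounded, (5) follows. $\square$

**Proof of Theorem 1.**

*Step 1: Orders of magnitude.* Write $CL_n=\xi_1+\cdots+\xi_n$, with one summand for each observation. The summand for $X_{ij}$ is obtained by applying $C$ to the vector that has $(\sqrt n/n_i)\psi_i(X_{ij})$ in block $i$ and zeros elsewhere. The $\xi_\ell$ are independent and centered.

Their sum has covariance matrix $\Gamma=C\Sigma_nC$, and $\mu_n=\operatorname{tr}(\Gamma)$, $\sigma_n^2=2\operatorname{tr}(\Gamma^2)$. By (1), $\tfrac12C\Sigma C\le\Gamma\le2C\Sigma C$. By (4) and the min–max principle, $\Gamma$ has exactly $r_n$ nonzero eigenvalues $\lambda_1,\ldots,\lambda_{r_n}$, and

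$$M_1/2\le\lambda_j\le2M_2,\qquad \mu_n\asymp\sigma_n^2\asymp r_n.\tag{6}$$

Let $\gamma_1,\ldots,\gamma_n$ be independent centered Gaussian vectors, independent of the data, with $\mathbb V(\gamma_\ell)=\mathbb V(\xi_\ell)$. From (1), (3) and the inequality $\|v\|^4\le d\sum_av_a^4$ on $\mathbb R^d$, we get $\mathbb E\|\xi_\ell\|^4\le Md^2/n^2$. Moreover, $\mathbb E\|\gamma_\ell\|^4\le3(\mathbb E\|\gamma_\ell\|^2)^2\le3\,\mathbb E\|\xi_\ell\|^4$.

Put $\varepsilon_n=d^2/(nr_n)$. For either choice $Y_\ell=\xi_\ell$ or $Y_\ell=\gamma_\ell$, these bounds and the Cauchy–Schwarz inequality give

$$\sum_{\ell}\mathbb E\|Y_\ell\|^4\le Mr_n\varepsilon_n,\qquad \sum_\ell\mathbb E\|Y_\ell\|^3\le\Big(\mu_n\sum_\ell\mathbb E\|Y_\ell\|^4\Big)^{1/2}\le Mr_n\varepsilon_n^{1/2}.\tag{7}$$

By (A), $r_n\to\infty$ and $\varepsilon_n\to0$.

*Step 2: Replacement.* Fix $g\in C^3(\mathbb R)$ with compact support. By (6), Lemma 1 applies with $\mu=\mu_n$, $\sigma=\sigma_n$ and $K$ independent of $n$. Let $G=\sum_\ell\gamma_\ell$ and $S_\ell=\sum_{s<\ell}\xi_s+\sum_{s>\ell}\gamma_s$. Then

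$$\phi(CL_n)-\phi(G)=\sum_{\ell=1}^n\{\phi(S_\ell+\xi_\ell)-\phi(S_\ell+\gamma_\ell)\}.$$

The vectors $\xi_\ell$ and $\gamma_\ell$ are independent of $S_\ell$ and have the same first and second moments. Hence $\mathbb E\,\pi_{S_\ell}(\xi_\ell)=\mathbb E\,\pi_{S_\ell}(\gamma_\ell)$. Also, $S_\ell$ is centered with $\mathbb V(S_\ell)\le\Gamma$, so for every fixed $y$,

$$(\mathbb E|S_\ell^\top y|)^2\le\mathbb E(S_\ell^\top y)^2\le2M_2\|y\|^2.$$

Apply (5) with $x=S_\ell$ and $y=\xi_\ell$ or $y=\gamma_\ell$, and integrate first over $S_\ell$. Using (6) and (7), we obtain

$$|\mathbb E\phi(CL_n)-\mathbb E\phi(G)|\le\frac M{\sigma_n^2}\sum_{\ell=1}^n\mathbb E\left(\|\xi_\ell\|^3+\|\xi_\ell\|^4+\|\gamma_\ell\|^3+\|\gamma_\ell\|^4\right)\le M(\varepsilon_n^{1/2}+\varepsilon_n)\to0.\tag{8}$$

*Step 3: Conclusion.* Since $G\sim\mathcal N_{kd}(0,\Gamma)$, the variable $w(G)$ is distributed as $\sum_{j\le r_n}\lambda_j(Z_j^2-1)/\sigma_n$, with the $Z_j$ independent and standard normal. This sum has mean zero and variance one, and $\sum_j\lambda_j^3/\sigma_n^3\le Mr_n^{-1/2}\to0$. Lyapunov's theorem gives $\mathbb E\phi(G)\to\mathbb Eg(Z)$.

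Under $H_0$, (2) gives $Q_n=\|CL_n+CR_n\|^2$. As $\phi$ is bounded and $M$-Lipschitz, (B) yields

$$\left|\mathbb E\,g\{(Q_n-\mu_n)/\sigma_n\}-\mathbb E\phi(CL_n)\right|\le M\,\mathbb E\min(1,\|CR_n\|)\to0.$$

Together with (8), this shows that $\mathbb E\,g\{(Q_n-\mu_n)/\sigma_n\}\to\mathbb Eg(Z)$ for every compactly supported $g\in C^3(\mathbb R)$. The laws therefore converge vaguely to a probability measure, and hence weakly. $\square$

**Proof of Proposition 1.** Since $k$ is fixed, it suffices to bound the $i$th block of $R_n$. Write $\widehat\eta_i-\eta_i=U+V$, where $U=n_i^{-1}\sum_jM_h\{h_{i,1}(X_{ij})-\eta_i\}$ is the Hájek projection.

We use the classical variance formula of Hoeffding (1948); see also van der Vaart (1998, proof of Theorem 12.3). It gives

$$\mathbb E(V_b^2)=\mathbb V(\widehat\eta_i^{(b)})-\mathbb V(U_b)=\sum_{c=1}^{m_b}p_c\zeta_c-\frac{m_b^2}{n_i}\zeta_1,\qquad p_c=\binom{m_b}{c}\binom{n_i-m_b}{m_b-c}\Big/\binom{n_i}{m_b}.$$

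Here $\zeta_c\le K$ is the variance of the conditional expectation of $h^{(b)}$ given $c$ of its arguments. The $p_c$ are hypergeometric probabilities, so $p_1\le\sum_c c\,p_c=m_b^2/n_i$ and $\sum_{c\ge2}p_c\le\binom{m_b}2^2/\binom{n_i}2$. Therefore $\mathbb E(V_b^2)\le M/n^2$. Also, $U_b$ is a mean of independent centered variables, so (iii) gives $\mathbb E(U_b^4)\le3m_b^4K/n_i^2\le M/n^2$.

Let $U_{[a]}$ and $V_{[a]}$ be the subvectors indexed by the coordinates on which $f^{(a)}$ depends, and put

$$B=\sum_{a=1}^d\left(\|U_{[a]}\|^4+\|V_{[a]}\|^2\right).$$

Then $\mathbb EB\le Md/n^2$. We may assume that $\delta\le1$. With probability tending to one, $B<(\delta/2)^4$, and on this event all the $U_{[a]}$ and $V_{[a]}$ have norm less than $\delta/2$. Taylor's formula and (i) then give, for all $a$ simultaneously,

$$|\widehat\theta_i^{(a)}-\theta_i^{(a)}-e_a^\top D_iU|\le M\left(\|V_{[a]}\|+\|U_{[a]}+V_{[a]}\|^2\right)\le M\left(\|V_{[a]}\|+\|U_{[a]}\|^2\right).$$

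Squaring and summing over $a$ shows that, on the same event, the $i$th block of $R_n$ has squared norm at most $MnB=O_{\Pr}(d/n)$.

Finally, suppose that only (i) and (ii) hold. If $f$ is affine, the block equals $\sqrt nD_iV$, whose expected squared norm is at most $Md/n$. If $d^2/n\to0$, then $\sum_a\|U_{[a]}\|^4\le(\sum_a\|U_{[a]}\|^2)^2=O_{\Pr}(d^2/n^2)$. Hence $nB\to0$ in probability, and the preceding argument gives (B). $\square$
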